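# The Worst-Case Radius of 1-Step Majority-Logic Decoding of Binary Reed–Muller Codes with Smallest Recovery Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ly and Soljanin introduced a one-step majority-logic decoder for the Reed–Muller code $\mathrm{RM}(r,m)$, $r<m$, which votes over the smallest recovery sets of each message symbol. They proved that it corrects $d/4$ errors, where $d=2^{m-r}$. We ask how many errors it actually corrects in the worst case. Its radius exceeds $0.3589\,d-2$ for all $r<m$, and is below $0.3590\,d+2$ for all sufficiently large $r$. For $r=1$ and $r=2$, the radius is within $2$ of $d/\sqrt6$ and of $0.38164\ldots d$, respectively. For every larger $r$, we determine it to within $2.5\cdot10^{-5}d+2$. The upper bounds hold for all nonnegative weightings of the same recovery sets. The main tool is a nearly sharp bound on how large a point set must be for most subspaces of a given dimension to meet it in an odd number of points.

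## I. Introduction

Majority-logic decoding (MLD) estimates a message symbol several times, each time by summing the received word over a recovery set, and returns the most frequent estimate. For $\mathrm{RM}(r,m)$, Reed's algorithm [1] corrects $d/2-1$ errors in $r+1$ sequential steps. Chen [2] reduced the number of steps to two when $r\le m/2$. One-step decoding (1S-MLD) with overlapping recovery sets was analyzed through block designs by Rudolph [3] and by Rahman and Blake [4]. Rudolph and Robbins [5] showed that weighted votes over arbitrary parity checks can realize any decoding function. A limit on 1S-MLD therefore depends on which votes are admitted.

Ly and Soljanin [6] admit the smallest recovery sets. These form a "flower": a subspace, called the kernel, together with its complements in all $(r+1)$-dimensional subspaces containing it, called the petals. For the constant term, the petals are the query sets of the standard self-corrector for binary polynomials [7], [8]. The erasure radius of this decoder is found exactly in [6], using the Bose–Burton theorem [9]. The error guarantee $d/4$, however, comes from a union bound. Later work on MLD treats other code families [10], [11] and random errors [12]. We know of no analysis of this decoder that improves the constant $1/4$ for all $r$.

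A vote is wrong only if its recovery set contains an *odd* number of errors. Finding the true radius thus requires a parity counterpart of the Bose–Burton theorem: how few points can meet half of all $k$-dimensional subspaces an odd number of times?

For $k=2$, the answer follows from the tight upper bound of Bellare, Coppersmith, Håstad, Kiwi, and Sudan [13] on the rejection probability of the linearity test. It also follows from the count of additive triples by Samotij and Sudakov [14]. Our first-order result is a consequence of their work, and the new content concerns $k\ge3$. The related problem of minimizing the number of subspaces that *miss* a point set was solved by Metsch [15].

**Our contributions.** For a message symbol of order $\ell<r$, put $k=r+1-\ell$. We define explicit constants $\tau_k>0.3589$ and prove the following.

- **Error decoding.** The decoder of [6] recovers the symbol from any $t$ errors with $t+1\le\tau_kd$ (Theorem 3). The key ingredient is a parity theorem for subspaces (Theorem 2).
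- **The limit of the smallest recovery sets.** Under any nonnegative weighting of the kernel and petals, the radius is below $\tau_kd+2$ if $k\le3$, and below $(\tau_k+2.5\cdot10^{-5})d+2$ otherwise (Theorem 3).

**Table I.** Radius of the decoder divided by $d$, as $d\to\infty$.

| Order $r$ | Uniform guarantee in [6] | This paper |
|---|---|---|
| $1$ | $0.25$ | $1/\sqrt6=0.40824\ldots$ (via [13]) |
| $2$ | $0.25$ | $\tau_3=0.38164\ldots$ |
| $3$ | $0.25$ | between $0.3698$ and $0.3699$ |
| sufficiently large | $0.25$ | between $0.3589$ and $0.3590$ |

Section II fixes notation. Section III translates decoding into a geometric problem, which Section IV analyzes. Section V derives the radius, and Section VI concludes.

## II. Basic Definitions and Notations

Let $\Gamma$ be a finite vector space over $\mathbb F_2$, and let $k\ge1$. A set $E\subseteq\Gamma$ has *density* $\delta=|E|/|\Gamma|$ and *load* $\lambda=2^k\delta$. For a uniformly random linear map $\varphi:\mathbb F_2^k\to\Gamma$, define
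$$N(E)=|\{v\ne0:\varphi(v)\in E\}|,\qquad u(E)=\Pr[N(E)\text{ is even}].$$
For independent uniform $a,b,c\in\Gamma$, define
$$T(E)=\Pr[a,b,a+b\in E],\qquad Q(E)=\Pr[a,b,c,a+b+c\in E],$$
$$\Lambda(E)=\Pr[a,b\in E,\ a+b\notin E]=\delta^2-T(E).$$

Given a basis, an *initial segment* consists of the first several vectors in lexicographic order. We write $E^*$ for the initial segment of size $|E|$. The complement of an initial segment is a translate of an initial segment. The distance from a real number $y$ to the nearest integer is $\|y\|$.

## III. Reed–Muller Codes Preliminaries

### A. The Decoder

The codewords of $\mathrm{RM}(r,m)$, $0\le r<m$, are the evaluations on $\mathbb F_2^m$ of multilinear polynomials of degree at most $r$. A message symbol of order $\ell$ is the coefficient of a monomial of degree $\ell$. It equals the sum of the codeword over the corresponding $\ell$-dimensional coordinate subspace $\mathscr S$, the *kernel*.

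Codewords sum to zero over every $(r+1)$-dimensional subspace $F$. Hence each *petal* $F\setminus\mathscr S$, with $F\supset\mathscr S$, recovers the same symbol. The decoder of [6] gives one vote to the kernel and one to each petal.

The *radius* for a symbol is the largest $t$ such that a strict majority of its votes is correct under every pattern of at most $t$ errors. Ties count as failures, since a fixed tie-breaking value is wrong for some message. The radius of the decoder is the minimum over all symbols.

### B. A Geometric View

Put $k=r+1-\ell$ and $\Gamma=\mathbb F_2^m/\mathscr S$. Then $|\Gamma|=2^{k-1}d$, and $E\subseteq\Gamma$ has load $2|E|/d$. The petals correspond to the $k$-dimensional subspaces of $\Gamma$. Let $M$ be their number.

An error pattern determines the set $\bar E\subseteq\Gamma$ of cosets containing an odd number of errors. Its size is at most the weight of the pattern, and every subset of $\Gamma$ arises with equality. The kernel vote is wrong exactly when $0\in\bar E$. A petal vote is wrong exactly when its subspace meets $\bar E\setminus\{0\}$ in an odd number of points.

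The radius for the symbol therefore depends only on $k$ and $d$, and we denote it by $t_k(d)$. For $k=1$, the $d$ recovery sets are disjoint and $t_1(d)=d/2-1$.

**Lemma 1.** *Let $E=\bar E\cup\{0\}$, and let $R$ be the number of correct petal votes. Then*
$$u(E)=\beta R/M,\qquad 1-2/d\le\beta\le1-1/d,$$
*where $\beta$ is the probability that $\varphi$ is injective.*

*Proof.* If $\varphi$ is not injective, then $N(E)+1=|\varphi^{-1}(E)|$ is even, so $N(E)$ is odd. If $\varphi$ is injective, its image is a uniform $k$-dimensional subspace. The bounds follow from $\beta=\prod_{i=0}^{k-1}(1-2^i/|\Gamma|)$. ∎

### C. Additive Triples and Quadruples

**Theorem 1** (Summation Lemma [13]). *For $A,B,C\subseteq\Gamma$, the equation $a+b+c=0$ has at most as many solutions in $A\times B\times C$ as in $A^*\times B^*\times C^*$.*

**Corollary 1.** *Every $E\subseteq\Gamma$ satisfies $Q(E)\le Q(E^*)$. Moreover, for every $h=2^{-i}$ with $i\ge1$,*
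$$\Lambda(E)\ge2(\delta-h)(2h-\delta).\tag{1}$$

*Proof.* Let $n_E(z)$ count the pairs $(a,b)\in E^2$ with $a+b=z$. Theorem 1, with $A=B=E$ and arbitrary $C$, shows that $n_{E^*}$ majorizes $n_E$. Hence $\sum n_E^2\le\sum n_{E^*}^2$, which is the first claim.

Inequality (1) is trivial unless $h<\delta<2h$. In that case $E^*$ is a subspace of density $h$ together with part of one coset. Thus $T(E)\le T(E^*)=h^2+3(\delta-h)^2$, which gives (1). ∎

For $k=2$, inclusion–exclusion and (1) with $h=1/8$ give
$$u(E)=1-3\delta+6\delta^2-4T(E)\ge\tfrac34-6\delta^2.\tag{2}$$

**Example 1.** The constant term of $\mathrm{RM}(1,5)$, where $d=16$, has $155$ petals. Lemma 1 and (2) give $R\ge128-|E|^2$. Suppose at most six errors occur. If the kernel vote is correct, at least $79+1$ of the $156$ votes are correct. Otherwise $|E|\le6$, and at least $92$ are correct. The decoder thus corrects six errors, whereas $d/4=4$.

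## IV. Even Intersections with Random Subspaces

We first define the threshold constants and prove three lower bounds on $u(E)$. Theorem 2 then combines these bounds with a Fourier estimate.

### A. The Threshold Constants

Put $p=2^{-k}$ and $s=(1-p)(1-2p)$. A uniform binary $k\times k$ matrix has nullity $j\le k$ with probability
$$w_j=2^{-j^2}\,\frac{\prod_{i=j+1}^k(1-2^{-i})^2}{\prod_{i=1}^{k-j}(1-2^{-i})}.$$
Set $w_j=0$ for $j>k$. In particular,
$$w_0=\prod_{i=1}^k(1-2^{-i}),\quad w_1=2(1-p)w_0,\quad w_2=\tfrac49sw_0,\quad w_3=\tfrac8{441}s(1-4p)w_0.$$

Let $\eta=\prod_{i\ge1}(1-2^{-i})=0.288788095\ldots$. Since $\prod_{i>k}(1-2^{-i})\le1/(1+p)$, we have $w_0\ge\eta(1+p)$. For $1\le j\le k$, increasing $k$ by one multiplies $w_j$ by $(1-p/2)^2/(1-2^{j-1}p)>1$. Consequently, for $k\ge2$,
$$w_1\ge\tfrac9{16},\qquad\sum_{j\ge4}w_j\le1-\eta\left(3+\tfrac49+\tfrac8{441}\right)<4.7\cdot10^{-5}.\tag{3}$$
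The formulas above also give $w_2\ge24w_3$.

Define
$$\omega(y)=3\|y\|(1-2\|y\|),\qquad\varepsilon(x)=7\sum_{i\ge1}8^{-i}\omega(2^ix).$$
Both functions take values in $[0,3/8]$. Since $\omega$ is $3$-Lipschitz, $\varepsilon$ is $7$-Lipschitz. For $0\le x\le1/2$, put
$$G_k(x)=w_0+w_1\left(\tfrac12-x\right)+3w_2\,x(1-2x)+w_3\,\varepsilon(x).$$

**Lemma 2.** *Let $k\ge2$.*

*(a) The equation $G_k(x)=1/2$ has a unique root $x_k$, and $0.2179<x_k<1/2$. All difference quotients of $G_k$ on $[x_k,1/2]$ are at most $-0.47$.*

*(b) If $k\ge3$, then $x_k<0.264$, and $\kappa=(G_k(0)-\frac12)/x_k$ satisfies*
$$0\le(w_1-\kappa)x_k\le0.174\,sw_0,\tag{4}$$
$$(0.9-2x_k)\kappa\ge p+s/20,\qquad0.6\,\kappa\ge p+s/5.\tag{5}$$

*Proof.* (a) Difference quotients on $[x,1/2]$ are at most $-w_1+3w_2(1-4x)+7w_3$. We have $3w_2\le\frac23w_1$ and $7w_3\le\frac4{63}w_1$. The bound is therefore always negative, and it is at most $-0.85w_1<-0.47$ when $x\ge0.2179$.

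The first three terms of the series give $\varepsilon(0.2179)>0.183$. Using $s\ge1-3p$ and $s(1-4p)\ge1-7p$, we obtain
$$G_k(0.2179)\ge\eta(1+p)(1.7314-1.08p)\ge1.7314\,\eta>\tfrac12.$$
Finally, $G_k(1/2)=w_0<1/2$.

(b) The equation $G_k(x_k)=1/2$ reads
$$(w_1-\kappa)x_k=3w_2x_k(1-2x_k)+w_3\varepsilon(x_k).\tag{6}$$
The right side lies between $0$ and $(\frac16+\frac1{147})sw_0$, proving (4).

For $k=3$ and $k=4$, we have
$$G_3(x)=\tfrac12+\frac{118-294x-588x^2+2\varepsilon(x)}{1024},$$
$$G_4(x)=\tfrac12+\frac{6292-15750x-44100x^2+225\varepsilon(x)}{65536}.$$
Both $\varepsilon(0.264)$ and $\varepsilon(0.24)$ are below $0.1$. Hence $x_3<0.264$ and $x_4<0.24$. These give $\kappa>0.436$ and $\kappa>0.4$, respectively, and (5) follows by substitution.

For $k\ge5$, we have $w_0<0.2981$, so $G_k(0.264)\le1.646\,w_0<1/2$. By (6) and $x_k>0.2179$,
$$\kappa\ge\eta(1-p^2)\bigl(2-0.7835(1-2p)\bigr)\ge0.35+0.45p.$$
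This implies (5), because $p\le1/32$ and $p+s/5=0.2+0.4p+0.4p^2$. ∎

**Definition 1.** For $k\ge2$, set $\tau_k=\frac14+\frac12x_k$.

Thus $\tau_k>0.3589$ for all $k\ge2$, and
$$\tau_2=1/\sqrt6,\qquad\tau_3=0.38164\ldots,\qquad\tau_4=0.36982\ldots.$$
As $k\to\infty$, the functions $G_k$ converge uniformly to the strictly decreasing function
$$G_\infty(x)=\eta\left(2-2x+\tfrac43x(1-2x)+\tfrac8{441}\varepsilon(x)\right).$$
Since $G_\infty(0.21792)>\frac12>G_\infty(0.21794)$, we get $\tau_k\to0.35896\ldots$.

### B. Three Lower Bounds

The first bound is the binary form, in our sampling model, of Metsch's count of missing subspaces [15]. We derive it from (1).

**Lemma 3** (Avoidance). *For $k\ge1$, every set $E$ of load $\lambda$ satisfies*
$$\Pr[N(E)=0]\ge w_0+w_1(1-\lambda).$$

*Proof.* Let $P_j$ be the probability that $\varphi$ maps no nonzero vector of $\mathbb F_2^j\le\mathbb F_2^k$ into $E$. Put $h=2^{-k-1}$.

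Fix $2\le j\le k$, put $H=2^{j-2}h$, and condition on a restriction to $\mathbb F_2^{j-2}$ that avoids $E$ in this sense. Let $E'=E+\varphi(\mathbb F_2^{j-2})$ have density $\delta'$. Avoidance persists for one more dimension with probability $1-\delta'$. By (1), it persists for two more with probability
$$1-3\delta'+2\delta'^2+\Lambda(E')\ge(1-2H)\bigl(3(1-\delta')-2(1-H)\bigr).$$
Averaging gives
$$P_j\ge(1-2H)\bigl(3P_{j-1}-2(1-H)P_{j-2}\bigr).$$

For $\Delta_j=P_j-(1-2^jh)P_{j-1}$, this says $\Delta_j\ge2(1-2^{j-2}h)\Delta_{j-1}$. Write $\alpha_j(h)=\prod_{i=0}^{j-1}(1-2^ih)$ and $z=2-2\lambda$. Since $\Delta_1=zh$, we get $\Delta_j\ge2^{j-1}zh\,\alpha_{j-1}(h)$. Induction from $P_0=1$ now yields
$$P_j\ge z\,\alpha_j(h)+(1-z)\,\alpha_j(2h).$$
The lemma follows from $\alpha_k(h)=(2-p)w_0$ and $\alpha_k(2h)=w_0$. ∎

The second bound is useful when most of $E$ lies in a hyperplane.

**Lemma 4** (Hyperplane Cut). *Let $\xi$ be a nonzero linear form on $\Gamma$, let $E_0=E\cap\ker\xi$, and let $c$ be the load of $E\setminus E_0$. Then*
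$$u(E)-\tfrac12\ge(1-2c)\left(u(E_0)-\tfrac12\right)-pc-sc^2.$$

*Proof.* Put $\sigma=(-1)^{N(E_0)}$ and $N_1=N(E\setminus E_0)$. The event $\mathcal A=\{\xi\circ\varphi\ne0\}$ has probability $1-p$, and $N_1=0$ outside it.

On $\mathcal A$, condition on $W=\ker(\xi\circ\varphi)$ and on $\varphi|_W$. This determines $\sigma$. Let $\nu$ be the conditional probability that $N_1$ is odd. The conditional mean of $N_1$ is $c$, so $\nu\le c$.

Given only $W$, the $2^{k-1}$ points $\varphi(v)$, $v\notin W$, are pairwise independent and uniform on $\Gamma\setminus\ker\xi$. Therefore
$$\mathbb E[c-\nu\mid\mathcal A]\le\mathbb E[N_1(N_1-1)\mid\mathcal A]=(1-2p)c^2.$$
It follows that
$$\mathbb E[\sigma\nu\mathbf 1_{\mathcal A}]\le c\,\mathbb E[\sigma\mathbf 1_{\mathcal A}]+sc^2\le c(\mathbb E\sigma+p)+sc^2.$$
Substitute this into $u(E)=u(E_0)-\mathbb E[\sigma\nu\mathbf 1_{\mathcal A}]$, using $\mathbb E\sigma=2u(E_0)-1$. ∎

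The third bound explains the function $G_k$ and supplies the error patterns for the converse.

**Lemma 5** (Sets in a Subspace of Load One). *Let $k\ge2$, and let $V\le\Gamma$ be a nonzero subspace of codimension $k$. If $E\subseteq V$ has load $\frac12+x$ with $x\ge0$, then $u(E)\ge G_k(x)$. If $E$ is an initial segment of $V$, then also*
$$u(E)\le G_k(x)+\tfrac12\sum_{j\ge4}w_j.$$

*Proof.* The subspace $\varphi^{-1}(V)$ has dimension $j$ with probability $w_j$. Given this subspace, the restriction of $\varphi$ to it is a uniform linear map into $V$. Hence $u(E)=\sum_jw_ju_j$, where $u_j$ is the probability of an even number of hits on $E$ under a uniform linear map $\mathbb F_2^j\to V$.

For the rest of the proof, densities and the quantities $T,Q$ are taken in $V$. Let $D=V\setminus E$, of density $\delta=\frac12-x$. For $j\ge1$, the number of hits on $E$ is even exactly when the number on $D$ is odd. Thus
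$$u_0=1,\qquad u_1=\tfrac12-x,\qquad u_2=3x(1-2x)+4T(D).$$

To bound $u_3$, let $Y$ be a subset of the Fano plane $\mathbb F_2^3\setminus\{0\}$. Suppose it contains $L$ lines, $I$ independent triples, and $C$ complements of lines. Then
$$\mathbf 1[\,|Y|\text{ odd}\,]\ge|Y|-2\binom{|Y|}2+4I-8C-4L.$$
Indeed, if $L=0$, then $|Y|\le4$ and equality holds. If $L>0$, the right side equals $-7,0,1,0,-7$ for $|Y|=3,4,5,6,7$. Taking $Y$ to be the set of nonzero vectors mapped into $D$ gives
$$u_3\ge7\delta-42\delta^2+112\delta^3-56Q(D)-28T(D),\tag{7}$$
with equality when $T(D)=0$.

Suppose first that $E$ is an initial segment. It contains a hyperplane $K$ of $V$, so $T(D)=0$. Also $D$ is a translate of $D^*$, so $Q(D)=Q(D^*)$. We claim that $u_3=\varepsilon(x)$.

Let $o(\rho)$ be the probability that an odd number of $a,b,c,a+b+c$ lie in an initial segment of density $\rho$. Complementation gives $o(\rho)=o(1-\rho)$. If $0<\rho\le1/2$, the segment lies in a hyperplane. All four points lie in that hyperplane with probability $1/8$. Exactly two do with probability $3/4$, and these two are then independent and uniform in it. Hence
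$$o(\rho)=\tfrac18o(2\rho)+3\rho(1-2\rho).$$
Induction on the dimension gives $o(\rho)=\sum_{i\ge0}8^{-i}\omega(2^i\rho)$.

With probability $7/8$, a map $\mathbb F_2^3\to V$ sends four vectors outside $K$, and their images form such a random quadruple in $V\setminus K$. Otherwise it misses $D$. Thus $u_3=\frac78o(1-2x)=\varepsilon(x)$, as claimed.

For $j\ge4$, the vectors mapped outside $K$, if any, form an affine hyperplane of $\mathbb F_2^j$. Split it into two parallel halves and condition on the map along their common direction. The parities of the hits on $D$ in the two halves are independent and identically distributed, so $u_j\le1/2$. This proves the upper bound.

For arbitrary $E$, Corollary 1 and the equality case of (7) give $u_3\ge\varepsilon(x)-28T(D)$. Therefore
$$u(E)\ge G_k(x)+(4w_2-28w_3)T(D)\ge G_k(x).\qquad∎$$

### C. The Parity Theorem

**Theorem 2** (Even Intersections). *For $k\ge2$, every $E\subseteq\Gamma$ of load at most $2\tau_k$ satisfies $u(E)\ge1/2$.*

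*Proof.* For $k=2$, this is (2). Let $k\ge3$, and write the load as $\lambda=\frac12+x$, where $x\le x_k$ may be negative. We prove by induction on $|E|$ the stronger inequality
$$u(E)\ge\tfrac12+\kappa(x_k-x)=G_k(0)-\kappa x.\tag{8}$$

The argument has four steps. The first two handle sets of small load or small span. The last two split the remaining sets according to whether a hyperplane cuts off only a small part. This division between hyperplane induction and a spectral estimate is the one used for triples in [14].

***Step 1 (Small Load).*** Lemma 3 gives
$$\Pr[N(E)=0]\ge G_k(0)-w_1x.\tag{9}$$
Since $\kappa\le w_1$, this proves (8) when $x\le0$.

Assume from now on that $x=\theta x_k$ with $0<\theta\le1$. Let $V$ be the span of $E$ and let $A$ be its load. Since $A$ is a power of two and $\frac12<\lambda<1$, we have $A\ge1$ and $V\ne\{0\}$.

***Step 2 (Small Span).*** If $A=1$, Lemma 5 gives $u(E)\ge G_k(x)$. By (6) and the nonnegativity and Lipschitz property of $\varepsilon$,
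$$\begin{aligned}G_k(x)-G_k(0)+\kappa x&=6w_2x(x_k-x)+w_3\bigl(\varepsilon(x)-\theta\varepsilon(x_k)\bigr)\\&\ge\theta(x_k-x)(6w_2x_k-7w_3)\ge0.\end{aligned}$$
So (8) holds, and we may assume $A\ge2$.

***Step 3 (A Small Cut).*** Let $c>0$ be the least load of $E\setminus\ker\xi$ over all linear forms $\xi$ that do not vanish identically on $E$. Put
$$c_0=(1+3\theta)/20.$$
Suppose $c\le c_0$. Apply Lemma 4 to a minimizing form, and the induction hypothesis to $E\cap\ker\xi$. This gives
$$u(E)-\tfrac12\ge\kappa(x_k-x)+c\Bigl[\kappa\bigl(1-2c-2(1-\theta)x_k\bigr)-p-sc\Bigr].$$
The bracket decreases in $c$. At $c=c_0$ it is affine in $\theta$, and (5) says that it is nonnegative at $\theta=0$ and $\theta=1$. Hence (8) holds.

***Step 4 (No Small Cut).*** Suppose $c>c_0$. We show that the event $N(E)=2$ makes up the difference between (8) and (9).

For a linear form $\xi$ on $V$, let $\mu(\xi)=|E|^{-1}\sum_{a\in E}(-1)^{\xi(a)}$. For $\xi\ne0$, we have $1-\mu(\xi)\ge2c/\lambda$. Fourier inversion and Parseval's identity give
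$$\Pr_{a,b\in E}[a+b\in E]=\frac\lambda A\sum_\xi\mu(\xi)^3,\qquad\frac\lambda A\sum_\xi\mu(\xi)^2=1.$$
Consequently, with $\Lambda$ taken in $\Gamma$,
$$4^k\Lambda(E)=\lambda^2\cdot\frac\lambda A\sum_{\xi\ne0}\mu(\xi)^2(1-\mu(\xi))\ge2c\lambda\left(1-\frac\lambda A\right).\tag{10}$$

There are $4^ks/2$ unordered pairs $\{v,v'\}$ of distinct nonzero vectors in $\mathbb F_2^k$. Fix one. With probability $\Lambda(E)$, the images $a=\varphi(v)$ and $b=\varphi(v')$ lie in $E$ while $a+b$ does not.

Given such $a,b$, the only hits are $v,v'$ precisely when the nonzero vectors of a fixed complement of $\langle v,v'\rangle$ are all mapped outside $E+\langle a,b\rangle$. This set lies in $V$ and has at most $4|E|$ points. Its load with respect to dimension $k-2$ is thus at most $\lambda'=\min(\lambda,A/4)$.

Put $z=2-2\lambda'\in[0,1]$. By Lemma 3 in dimension $k-2$, the conditional probability of no further hit is at least
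$$\frac{w_0}s\bigl(1+(1-4p)z\bigr)\ge\frac{w_0}s(1-2p)(1+z)\ge w_0(3-2\lambda').$$
The events for different pairs are disjoint. Sum them, use (10), and distinguish $A=2$ from $A\ge4$. We obtain
$$\Pr[N(E)=2]\ge2sw_0\,c\,\Theta(\lambda),$$
where
$$\Theta(\lambda)=\min\left\{\lambda\left(1-\tfrac\lambda2\right),\ \lambda\left(1-\tfrac\lambda4\right)\left(\tfrac32-\lambda\right)\right\}.$$

The function $\Theta$ is concave on $[\frac12,1]$. It equals $3/8$ at $1/2$ and exceeds $0.45$ at both $0.7$ and $0.764$, hence also at $\frac12+x_k$. So $\Theta(\lambda)\ge\frac38(1+\theta/5)$. Since $(1+3\theta)(1+\theta/5)\ge4.7\,\theta$, inequality (4) yields
$$\Pr[N(E)=2]\ge\tfrac3{80}\cdot4.7\,\theta\,sw_0\ge0.174\,\theta\,sw_0\ge(w_1-\kappa)x.$$
Adding this to (9) proves (8). ∎

## V. The Radius of One-Step Majority-Logic Decoding

We now return to the decoder. Put $\gamma_k=0$ for $k\in\{2,3\}$ and $\gamma_k=2.5\cdot10^{-5}$ for $k\ge4$.

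**Theorem 3** (Worst-Case Radius). *Let $0\le\ell<r<m$, $k=r+1-\ell$, and $d=2^{m-r}$. The radius for a message symbol of order $\ell$ satisfies*
$$\lfloor\tau_kd\rfloor-1\le t_k(d)<(\tau_k+\gamma_k)d+2.$$
*The upper bound also holds if the kernel and petal votes carry arbitrary fixed nonnegative weights.*

*Proof.* Suppose at most $t$ errors occur, where $1\le t+1\le\tau_kd$. Then $d\ge4$, so the Gaussian binomial coefficient $M$ satisfies $M\ge(d/2)^k\ge d$. The set $E=\bar E\cup\{0\}$ has load at most $2\tau_k$. By Theorem 2 and Lemma 1,
$$R\ge\frac M{2(1-1/d)}>\frac M2\left(1+\frac1d\right)\ge\frac{M+1}2.$$
The correct petals alone form a strict majority of the $M+1$ votes. This proves the lower bound.

For the upper bound, put $e=\lceil(\tau_k+\gamma_k)d\rceil+2$. It suffices to show that the radius is at most $e-1$.

Multiply the symbol's monomial by $r-\ell$ factors $1+v_i$ in other variables. The result is a codeword of weight $d$ in which that symbol equals $1$. No decoder can therefore recover the symbol from all patterns of $d/2$ errors. This settles the case $e>d/2$.

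Otherwise, let $E$ be the initial segment of size $e$ in a subspace $V\le\Gamma$ of size $d/2$. Its load is at least $2\tau_k+2\gamma_k+4/d$. Lemma 5, Lemma 2(a), and (3) give
$$u(E)\le\tfrac12-0.47\left(2\gamma_k+\tfrac4d\right)+\tfrac12\sum_{j\ge4}w_j<\tfrac12-\tfrac1d.$$
Place one error in each coset belonging to $E$. The kernel vote is wrong because $0\in E$, and Lemma 1 gives $R<M/2$. So the unweighted decoder fails.

For weighted votes, replace $E$ by $gE$ with $g$ uniform in $\mathrm{GL}(\Gamma)$. The kernel vote is always wrong, and each fixed petal is correct with probability $R/M<1/2$. For some $g$, the correct votes therefore carry at most half of the total weight. ∎

Taking the minimum over the message symbols, and using the values of $\tau_k$ and their limit, gives the radius for the whole code.

**Corollary 2.** *Let $t(r,m)$ be the radius of the decoder of [6] for $\mathrm{RM}(r,m)$, where $0\le r<m$.*

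1. *For all such $r$ and $m$, we have $t(r,m)>0.3589\,d-2$.*
2. *For $r=1$ and $r=2$, we have $|t(r,m)-\tau_{r+1}d|<2$.*
3. *For all sufficiently large $r$ and all $m>r$, we have $t(r,m)<0.3590\,d+2$.*

**Remark 1.** The decoder corrects more than $d/4$ errors for every $r$ once $d\ge32$. The uniform quarter-distance limit in [6, Prop. 1] is derived from the codes with $m=r+1$, for which $d=2$, and it does not limit the radius at larger distances. The bound $(2^m-1)/(2(d^\perp-1))$ quoted there, where $d^\perp$ is the dual distance, counts disjoint recovery sets. Overlapping ones can exceed it: in Example 1, it equals $31/6<6$.

## VI. Conclusion

One-step majority voting over the smallest recovery sets of a Reed–Muller code of large order corrects about $0.359\,d$ errors, roughly $43\%$ more than the earlier guarantee. Reweighting the same votes can gain at most $2.5\cdot10^{-5}d+4$ errors. The leading constant is exact for first- and second-order codes, and for symbols of orders $r-1$ and $r-2$ in every code.

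For symbols of lower order, a gap of $2.5\cdot10^{-5}$ in the constant remains. It comes from subspaces that meet $V$ in dimension at least four. We expect initial segments to be extremal there as well, but have not proved this.
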